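# Sharp robust bounds for the early exercise premium of American put options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much more than a European put an American put can be worth when the only information about the stock is a cap on its realized volatility, with jumps allowed. We measure realized volatility by the gain from rebalancing between the stock and the bond. On a path with quadratic variation $q^2$, this measure lies between $q$ and $\bar q=q+q^3/48+O(q^5)$. For any constant interest rate $r\ge0$ and dividend yield $d\ge0$, we give an explicit formula for the supremum of the premium over all discrete-time models that respect the cap, and a hedge that enforces it on every such path. If the cap is placed on quadratic variation instead, the supremum lies between the values of the formula at $q$ and $\bar q$. When $r>d$ and the cap is at least $(r-d)T$, where $T$ is the maturity, we also find the sharp upper bound on the American price given the European price.

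**KEYWORDS** American option pricing, early exercise premium, rebalancing, robust upper bounds

**JEL CLASSIFICATION** C73, D81, G13

## 1 | INTRODUCTION

A robust bound on an option price replaces a model of the stock by a restriction on its paths. DeMarzo, Kremer, and Mansour (2006, 2016) cap the quadratic variation of log returns and bound European prices by regret-minimizing strategies. They also study the optimal bound for a European call. Xue, Du, and Xu (2023) tighten the regret-based bounds and treat Asian options, and Lam and Liu (2014) price American options when each return has a prescribed range.

A second literature bounds American prices by European ones. Cox and Hoeggerl (2016) use European puts of all strikes at one maturity. Hobson and Neuberger (2017), Hobson and Norgilas (2019), and Karbach (2026) use several maturities. These works impose no volatility cap.

Du, Xue, and Liu (2019) draw on both ideas. They bound the American put price $P^A$ by a dynamic hedge under the quadratic variation cap, and also by comparing it with a European put. Along the way they observe that, without dividends, the early exercise premium satisfies

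$$P^A-P^E\le(1-e^{-rT})K, \tag{1}$$

where $P^E$ is the European price. The cap, which is the main input of their paper, plays no part in (1). How large can the premium be once the cap is taken into account? We have not found this question in the literature. Separate bounds on $P^A$ and $P^E$ do not settle it, because both prices must come from the same model.

In this paper, we answer it for all $r,d\ge0$. We cap a statistic $a$ that differs from the root quadratic variation only at third order. Our bounds are exact for this cap, as suprema over all numbers of trading periods, and they bracket the answer for the quadratic variation cap. There are three findings.

- If $d>r>0$ and $a\ge(d-r)T$, or if $r\ge d$ and $e^a(e^{dT}-1)>e^{rT}-1$, the largest premium is the robust price of an option to exchange the dividends on the stock for the interest on the strike. The remaining parameter ranges also have explicit formulas.
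- For $d=0<r$, bound (1) is sharp exactly when $S_0\le Ke^{-rT}$.
- For $r>d$ and $a\ge(r-d)T$, we find the sharp upper bound on $P^A$ at every feasible value of $P^E$.

The closest mathematical work is Stolyarov, Vasyunin, Zatitskiy, and Zlotnikov (2021). They maximize $\mathbb Ef(\varphi_\infty)$ over real martingales with bounded square function, when $f''$ is monotone or unimodal and when $f$ is the indicator of a half-line. Our construction by tangents around a central chord follows theirs. Their results concern additive increments and do not cover log returns or the nonconvex spreads that arise here. Extremal models with a drift and one jump also appear in Hobson and Klimmek (2012). The reduction in Lemma 4 adapts arguments of Margrabe (1978) and Cox and Hoeggerl (2016).

Section 2 sets up the market and the hedge. Section 3 derives the bounds, Section 4 evaluates them, and Section 5 concludes. The lemmas are proved in the Appendix.

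## 2 | THE REBALANCING STRATEGY

We use the market of Du et al. (2019), with trading and exercise dates $t_n=nT/N$. Let $X_n=e^{(d-r)t_n}S_n$ be the discounted value of the stock with dividends reinvested, and let $h_n=\ln(X_n/X_{n-1})$ be its excess log return. All wealth is discounted. Exercising a put with strike $K$ at $t_n$ yields $\ell_{t_n}(X_n)$, where

$$\ell_t(x)=Ke^{-rt}-xe^{-dt}.$$

For a path $X$, define $q(X)\ge0$ and $a(X)\ge0$ by

$$q(X)^2=\sum_{n=1}^Nh_n^2,\qquad \cosh\frac{a(X)}2=\prod_{n=1}^N\cosh\frac{h_n}2 .$$

The first quantity is the quadratic variation used by Du et al. (2019). To interpret the second, put

$$M_n=\sqrt{X_n}\prod_{i\le n}\cosh\frac{h_i}2,\qquad\text{so that}\qquad \frac{M_n}{M_{n-1}}=\frac12+\frac12\frac{X_n}{X_{n-1}} .$$

Thus $M$ is the value of a portfolio rebalanced to equal weights in the stock and the bond. The product is its gain over the geometric mean of the two assets, the excess growth of Fernholz and Shay (1982).

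**Lemma 1** *Let $\bar q=2\operatorname{arcosh}(e^{q^2/8})=q+q^3/48+O(q^5)$. A path with $q(X)=q$ satisfies $q\le a(X)\le\bar q$.*

Fix a cap $a>0$, and write

$$\rho=e^a,\qquad \alpha=\frac1{\rho-1},\qquad \theta=\frac{\rho-1}{\rho+1}.$$

A path is *admissible* if $a(X)\le a$. An *admissible model* consists of an integer $N$ and a positive martingale $(X_n)_{n\le N}$, in any filtration, that starts at $S_0$ and has admissible paths. In such a model,

$$P^E=\mathbb E\,\ell_T(X_N)^+,\qquad P^A=\sup_\zeta\mathbb E\,\ell_{t_\zeta}(X_\zeta)^+,$$

where $\zeta$ ranges over stopping times. A payoff $f(X_N)$ is *superhedged from $B$* if, for every $N$, some self-financing strategy with initial value $B$ and bounded stock holdings ends with at least $f(X_N)$ on every admissible path.

For a differentiable function $W$, denote its tangent at $u$ by $\mathcal T_u(x)=W(u)+W'(u)(x-u)$.

**Lemma 2** *Let $c>0$, and let $W$ have a locally absolutely continuous derivative on $(0,\infty)$. Suppose that:*

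*C1. A finite version of $\Gamma(u)=2u^{3/2}W''(u)$ is nonnegative, nondecreasing on $(0,c]$, and nonincreasing on $[c,\infty)$.*

*C2. $\mathcal T_u(\rho u)=f(\rho u)$ for $u\ge c$, and $\mathcal T_u(u/\rho)=f(u/\rho)$ for $u\le c$.*

*C3. On $[c/\rho,\rho c]$,*

$$p(x):=\mathcal T_c(x)+\Gamma(c)\Big[\frac x{\sqrt c}+\sqrt c-2\cosh(a/2)\sqrt x\Big]\ \ge\ f(x).$$

*Then $f(X_N)$ is superhedged from $W(S_0)$.*

The hedge holds the stock and the bond and is short the rebalanced portfolio $M$. The next lemma shows that its cost cannot be lowered. In the extremal models, the price drifts toward $c$ until it makes a single jump.

**Lemma 3** *Let $f$ be continuous, and let $W$ be continuously differentiable near the closed interval $I$ between $S_0$ and $c$. Suppose that $\mathcal T_c=f$ at $c/\rho$ and at $\rho c$. Suppose also that, for each $u\in I\setminus\{c\}$, the tangent $\mathcal T_u$ meets $f$ at a point $J(u)$ such that $|\ln(J(u)/u)|\le a$ and $u$ lies strictly between $J(u)$ and $c$. Then $\mathbb Ef(X_N)\to W(S_0)$ along a sequence of admissible models.*

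Condition C2 implies the tangent conditions of Lemma 3, with $J(u)=\rho u$ or $J(u)=u/\rho$.

Our building block is the robust price of the plain payoff $(c-x)^+$, which we do not claim as a contribution:

$$R(x,c)=\begin{cases}c-x+\theta c\,(x/c)^{1+\alpha},&x\le c,\\ \theta c\,(c/x)^{\alpha},&x\ge c.\end{cases} \tag{2}$$

It is homogeneous of degree one. It is continuously differentiable in $x$, with slope $-1/(\rho+1)$ at $c$. To check C1–C3 for $W=R(\cdot,c)$, note that

$$\text{the tangents at $u$ to $x^{-\alpha}$ and $x^{1+\alpha}$ vanish at $\rho u$ and $u/\rho$, respectively.} \tag{3}$$

This gives C2. Direct calculation gives

$$\Gamma(u)=2\alpha(1+\alpha)\theta\sqrt c\,\min\Big\{\frac uc,\frac cu\Big\}^{\alpha+1/2},\qquad p(x)=\alpha\big(\sqrt{\rho c}-\sqrt x\big)^2. \tag{4}$$

So C1 holds. The function $p$ is convex, and it is tangent to $c-x$ at $c/\rho$ and to $0$ at $\rho c$. Hence $p(x)\ge(c-x)^+$ for all $x$, which gives C3.

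## 3 | UPPER BOUNDS FOR THE EARLY EXERCISE PREMIUM

Consider a seller of the American put who holds $\lambda$ European puts with the same strike and maturity. We call the bound $P^A-\lambda P^E\le B$ *optimal* if both of the following hold:

- For every $N$, the seller can start with capital $B$ and end with nonnegative wealth on every admissible path, whenever the holder exercises.
- $B$ is the supremum of $P^A-\lambda P^E$ over admissible models.

The premium corresponds to $\lambda=1$. Define

$$g(x)=\max_{0\le t\le T}\ell_t(x)^+,\qquad f=g-\lambda\ell_T^+ .$$

**Lemma 4** *(i) If $f(X_N)$ is superhedged from $B$, then capital $B$ suffices for the seller, and $P^A-\lambda P^E\le\mathbb Ef(X_N)\le B$ in every admissible model.*

*(ii) For every admissible model there are admissible models with the same European price whose American prices converge to $\mathbb Eg(X_N)$.*

Consequently, $W(S_0)$ is the optimal bound whenever $W$ satisfies C1–C3 for this $f$.

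We begin with $r\ge d$. Put

$$k=Ke^{-(r-d)T},\qquad b=\rho k,\qquad \hat c=\max\{K,b\},\qquad \nu_0=\frac{\hat c-K}{\hat c-k},$$

$$V(x)=(1-\nu_0)R(x,\hat c),\qquad \nu_1=\frac{V(b)+b-K}{b-k},$$

$$Z(x)=\begin{cases}k-x+(b-k)(x/b)^{1+\alpha},&x\le b,\\0,&x\ge b.\end{cases}$$

**Theorem 5** *Let $r\ge d\ge0$ and $\nu=\lambda e^{-dT}$. Assume that $\lambda\ge0$ or $a\ge(r-d)T$. Then $P^A-\lambda P^E\le W_\nu(S_0)$ is optimal, where*

$$W_\nu(x)=\begin{cases}R\big((1-\nu)x,\;K-\nu k\big),&\nu<\nu_0,\\ V(x)-(\nu-\nu_0)Z(x),&\nu_0\le\nu\le\nu_1,\\ W_{\nu_1}(x)-(\nu-\nu_1)(k-x)^+,&\nu>\nu_1.\end{cases}$$

*Proof* Since $\ell_t(x)=e^{-dt}(Ke^{-(r-d)t}-x)$, we have $g(x)=(K-x)^+$ and

$$f(x)=f_\nu(x):=(K-x)^+-\nu(k-x)^+ .$$

Let $L_\nu(x)=K-x+\nu(x-k)$. Then $f_\nu=L_\nu$ on $(0,k]$, and $f_\nu=(K-x)^+$ on $[k,\infty)$.

*Case 1: $\nu<\nu_0$.* Here $b\ge K$. Indeed, $b<K$ would give $\nu_0=0$, $\lambda<0$, and $a<(r-d)T$, contrary to the assumption. Take

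$$c=\frac{K-\nu k}{1-\nu}=k+\frac{K-k}{1-\nu}\in[k,b].$$

Then $W_\nu=(1-\nu)R(\cdot,c)$ and $L_\nu(x)=(1-\nu)(c-x)$. Because $c/\rho\le k$ and $\rho c\ge K$, the payoff equals $(1-\nu)(c-x)^+$ outside $(c/\rho,\rho c)$. So C1 and C2 are inherited from $R$.

By (4), $p(x)=(1-\nu)\alpha(\sqrt{\rho c}-\sqrt x)^2\ge L_\nu(x)^+$. For C3 it remains to show that $p(x)\ge K-x$ on $[k,K]$. If $\nu\ge0$, this follows from $L_\nu(x)\ge K-x$ on that interval. If $\nu<0$, minimizing a quadratic in $\sqrt x$ gives

$$\min_x\{p(x)+x\}=\frac{(1-\nu)\alpha\rho c}{(1-\nu)\alpha+1}=\frac{\rho K-\nu b}{\rho-\nu}\ge K .$$

*Case 2: $\nu_0\le\nu\le\nu_1$.* Take $c=\hat c$. We have $L_{\nu_0}(x)=(1-\nu_0)(c-x)$. By (2) and the definition of $\nu_1$,

$$V(x)=L_{\nu_0}(x)+(\nu_1-\nu_0)(b-k)(x/b)^{1+\alpha}\quad\text{on }(0,c].$$

In particular, $\nu_1\ge\nu_0$. It follows that $W_\nu=V$ on $[b,\infty)$, and

$$W_\nu(x)=L_\nu(x)+(\nu_1-\nu)(b-k)(x/b)^{1+\alpha}\quad\text{on }(0,b]. \tag{5}$$

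The function $W_\nu$ is continuously differentiable, because $Z(b)=Z'(b)=0$. Its $\Gamma$ is that of $V$, multiplied on $(0,b)$ by a constant in $[0,1]$. Since $b\le c$, C1 holds.

For $u\le b$, C2 follows from (3) and (5). For $u\ge c$, both $\mathcal T_u(\rho u)$ and $f_\nu(\rho u)$ vanish. If $b<u\le c$, then $c=K$ and $V=R(\cdot,K)$, so $\mathcal T_u(u/\rho)=K-u/\rho=f_\nu(u/\rho)$.

Finally, $[c/\rho,\rho c]\subset[k,\infty)$. On $[k,\infty)$ we have $p\ge L_{\nu_0}^+\ge f_\nu$, because $\nu_0\ge0$. This is C3.

*Case 3: $\nu>\nu_1$.* Write $f_\nu=f_{\nu_1}-(\nu-\nu_1)(k-x)^+$. The last term, with its sign, is concave. A supporting line at $S_0$ therefore superhedges it by a static position. Adding the hedge from Case 2, we superhedge $f_\nu(X_N)$ from $W_\nu(S_0)$.

For sharpness, (5) shows that $W_{\nu_1}=L_{\nu_1}$ on $(0,b]$. If $S_0\le k$, then $W_\nu(S_0)=f_\nu(S_0)$, which the constant model attains. If $S_0>k$, apply Lemma 3 with $c=\hat c$, taking $J(u)=\rho u$ for $u>c$ and $J(u)=\max\{k,u/\rho\}$ for $k<u<c$. On $[k,\infty)$ we have $f_\nu=f_{\nu_1}$ and $W_\nu=W_{\nu_1}$. For $k<u\le b$, we have $\mathcal T_u(k)=L_{\nu_1}(k)=f_\nu(k)$. The other tangent conditions were checked in Case 2. Lemma 4 completes the proof. □

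**Corollary 6** *For $r\ge d\ge0$, the optimal bound on $P^A-P^E$ is $\Pi_a=W_{e^{-dT}}(S_0)$. In particular:*

*i. If $\rho(e^{dT}-1)>e^{rT}-1$, then*

$$\Pi_a=R\big((1-e^{-dT})S_0,\;(1-e^{-rT})K\big). \tag{6}$$

*ii. If $d=0<r$, then $\Pi_a=(1-e^{-rT})K$ if and only if $S_0\le k$. If moreover $a\ge rT$, then*

$$\frac{\Pi_a}{(1-e^{-rT})K}=\begin{cases}1,&S_0\le k,\\[2pt] 1-\dfrac{S_0-k}{k(\rho^2-1)},&k\le S_0\le b,\\[8pt] \dfrac{\rho}{\rho+1}\Big(\dfrac b{S_0}\Big)^{\alpha},&S_0\ge b.\end{cases}$$

*Proof* Take $\lambda=1$. The condition in (i) is equivalent to $e^{-dT}<\nu_0$.

In (ii), $\nu=1$. The function $V$ has negative derivative, and its tangent at $b$ takes the value $K-k$ at $k$. So $V(b)<K-k$, that is, $\nu_1<1$. By Case 3, $W_1$ equals $K-k=(1-e^{-rT})K$ on $(0,k]$, is affine on $[k,b]$, and equals $V$ on $[b,\infty)$. If $a\ge rT$, then $\hat c=b$ and $V(b)=(K-k)\rho/(\rho+1)$. □

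The arguments of $R$ in (6) are the present values of the dividends on the stock and of the interest on the strike.

If the European put is traded, its price is known and the seller can choose $\lambda$ accordingly. Write $R_c$ for the derivative of $R(S_0,c)$ in $c$:

$$R_c=\frac\rho{\rho+1}\Big(\frac c{S_0}\Big)^\alpha\ \text{ for }c\le S_0,\qquad R_c=1-\frac1{\rho+1}\Big(\frac{S_0}c\Big)^{1+\alpha}\ \text{ for }c\ge S_0 .$$

This derivative is continuous and strictly increasing. Hence

$$\eta(c)=R(S_0,c)-(c-k)R_c$$

decreases continuously and strictly on $[k,b]$, from $R(S_0,k)$ to $Z(S_0)$.

**Corollary 7** *Let $r>d\ge0$ and $a\ge(r-d)T$. In every admissible model, $\xi=e^{dT}P^E$ lies in $[(k-S_0)^+,R(S_0,k)]$, and $P^A\le F(\xi)$, where*

$$F(\xi)=\begin{cases}\nu_1\xi+W_{\nu_1}(S_0),&(k-S_0)^+\le\xi\le Z(S_0),\\ \xi+(K-k)R_c,&\xi=\eta(c),\ c\in[k,b].\end{cases}$$

*Every point on the graph of $F$ is a limit of pairs $(\xi,P^A)$ from admissible models.*

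*Proof* The range of $\xi=\mathbb E(k-X_N)^+$ follows from Jensen's inequality and from Lemma 2 applied to $R(\cdot,k)$. Put $G=\mathbb Eg(X_N)$. The proof of Theorem 5 and Lemma 4 give

$$P^A\le G\le\nu\xi+W_\nu(S_0)\quad\text{for all real }\nu. \tag{7}$$

The choice $\nu=\nu_1$ gives the first branch of $F$.

For $c\in(k,b]$, choose $\nu=(c-K)/(c-k)\le\nu_0$. Then $W_\nu(S_0)=(1-\nu)R(S_0,c)$, and

$$\nu\eta(c)+W_\nu(S_0)=\eta(c)+(K-k)R_c .$$

This gives the second branch. At the endpoint $\xi=\eta(k)$, use $\nu<0$ and $\xi\ge\eta(c)$ for $c\in(k,K)$, and let $c\downarrow k$.

For sharpness, let $\mathcal S$ be the closure of the set of pairs $(\xi,G)$. It is compact. It is also convex: pad two models with zero returns, and choose between them by a coin toss in an added first period. By Theorem 5, for each $\nu$ some point of $\mathcal S$ satisfies $G=\nu\xi+W_\nu(S_0)$. Since (7) holds for all other values of $\nu$ as well, that point has $\xi=-\partial_\nu W_\nu(S_0)$ whenever the derivative exists.

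Now $-\partial_\nu W_\nu(S_0)$ equals $\eta(c)$ for $\nu<\nu_0$, with $c$ related to $\nu$ as above, and it equals $(k-S_0)^+$ for $\nu>\nu_1$. So the closed set $\mathcal S$ contains the whole second branch and the left end of the first. The two branches meet at $\xi=Z(S_0)$, so convexity gives the rest. Lemma 4(ii) lets us replace $G$ by $P^A$. □

The second branch has a simple description. Plot $R(S_0,c)$ against the strike $c$, and draw the tangent from the point $(k,e^{dT}P^E)$ that touches the curve on the right. Its height at $K$ is the bound on the American price.

We turn to $d>r$. If $r=0$, then $g=\ell_T^+$ and the premium is zero, so let $r>0$. The ratio

$$\frac{r(e^{dt}-1)}{d(e^{rt}-1)}=\frac{\int_0^te^{ds}\,\mathrm ds}{\int_0^te^{rs}\,\mathrm ds}$$

increases from $1$ to $\infty$ and is at most $e^{(d-r)t}$. Let $t^*$ be the time at which it equals $\rho$, and put $\tau=\min\{T,t^*\}$. Define

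$$Y(x,y)=\begin{cases}y-x,&x\le y/\rho,\\ (1-1/\rho)\,y\,\big(y/(\rho x)\big)^\alpha,&x\ge y/\rho.\end{cases}$$

**Theorem 8** *For $d>r>0$, the optimal bound on $P^A-P^E$ is*

$$\Pi_a=R\big((1-e^{-d\tau})S_0,\;(1-e^{-r\tau})K\big)+\int_\tau^TY\big(de^{-dt}S_0,\;rKe^{-rt}\big)\,\mathrm dt .$$

*In particular, (6) holds whenever $T\le t^*$, and hence whenever $a\ge(d-r)T$.*

*Proof* **The payoff.** Put $y_t=(r/d)Ke^{(d-r)t}$, which increases in $t$. We have $\partial_t\ell_t(x)=-de^{-dt}(y_t-x)$, and therefore

$$\max_t\ell_t(x)-\ell_T(x)=\psi(x):=\int_0^Tde^{-dt}(y_t-x)^+\,\mathrm dt .$$

This is the zero-volatility form of the premium integral of Kim (1990). If $\ell_T(x)<0$, then $x>y_T$ and $\psi(x)=0$. Hence $f=g-\ell_T^+=\psi$.

The function $\psi$ is continuously differentiable, and $\psi''(y)\,\mathrm dy=de^{-dt}\,\mathrm dt$ at $y=y_t$. So $\gamma(y)=2y^{3/2}\psi''(y)$ vanishes outside $[y_0,y_T]$ and is proportional to $y^{1/2-d/(d-r)}$ inside. In particular, $\gamma$ is nonincreasing on $[y_0,\infty)$.

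**The center.** Put $\beta=1-e^{-d\tau}$ and $c=(1-e^{-r\tau})K/\beta$. With $\omega=\dfrac{r\sinh(d\tau/2)}{d\sinh(r\tau/2)}>1$, we have

$$\frac{y_\tau}c=\frac{r(e^{d\tau}-1)}{d(e^{r\tau}-1)}=e^{(d-r)\tau/2}\,\omega,\qquad \frac c{y_0}=\frac{e^{(d-r)\tau/2}}{\omega}.$$

Thus

$$c/\rho<y_0<y_\tau\le\rho c,\qquad\text{with }y_\tau=\rho c\text{ if }\tau<T. \tag{8}$$

By homogeneity, the claimed bound is $W(S_0)$, where

$$W(x)=\beta R(x,c)+\int_\tau^Tde^{-dt}\,Y(x,y_t)\,\mathrm dt .$$

The function $Y$ is continuously differentiable in $x$, so $W'$ is locally Lipschitz.

**Condition C2.** Let $\psi_1$ be the part of the integral defining $\psi$ that comes from $[0,\tau]$. It equals $\beta(c-x)^+$ outside $(y_0,y_\tau)$. By (8), $\beta R(\cdot,c)$ satisfies C2 for $\psi_1$. For $\tau<t\le T$ we have $y_t/\rho>c$. By (3), $Y(\cdot,y_t)$ then satisfies C2 for $(y_t-x)^+$. Adding up gives C2 for $\psi$.

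**Condition C3.** The integral term of $W$ is affine on $(0,c]$, and its second derivative vanishes at $c$. Its tangent at $c$ coincides with $\psi-\psi_1$ on $(0,\rho c]$. By (4),

$$\phi(x):=p(x)-\psi(x)=\beta\alpha\big(\sqrt{\rho c}-\sqrt x\big)^2-\psi_1(x)\quad\text{on }[c/\rho,\rho c].$$

By (8), both $\phi$ and $\phi'$ vanish at the two ends of this interval. Moreover, $2x^{3/2}\phi''(x)=\gamma_0-\gamma(x)$, where $\gamma_0=\Gamma(c)\cosh(a/2)>0$.

Choose $z\in[y_0,\rho c]$ such that $\gamma>\gamma_0$ on $(y_0,z)$ and $\gamma\le\gamma_0$ on $(z,\rho c)$. Then $\phi$ is strictly convex on $[c/\rho,y_0]$, concave on $[y_0,z]$, and convex on $[z,\rho c]$. The end conditions make $\phi$ nonnegative on the two outer intervals, with $\phi(y_0)>0$. Concavity then makes it nonnegative on the middle one. This is C3.

If $z=\rho c$, concavity and $\phi(\rho c)=\phi'(\rho c)=0$ would give $\phi(y_0)\le0$. So $z<\rho c$, and monotonicity of $\gamma$ gives

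$$\gamma\le\gamma_0\quad\text{on }[\rho c,\infty). \tag{9}$$

**Condition C1.** On $(0,c]$, $\Gamma$ is $\beta$ times the function in (4), so it is nonnegative and increasing. For $x>y/\rho$, we have $Y_{xx}(x,y)=(1+\alpha)(y/\rho)^{1+\alpha}x^{-\alpha-2}$. Substituting $y_t=\rho v$ gives, for $u\ge c$,

$$\Gamma(u)=\Big(\frac cu\Big)^{\alpha+1/2}\Gamma(c)+\Big(\alpha+\frac12\Big)\int_c^u\Big(\frac vu\Big)^{\alpha+1/2}\frac{\gamma(\rho v)}{\cosh(a/2)}\,\frac{\mathrm dv}v .$$

This is a weighted average of $\Gamma(c)$ and the values $\gamma(\rho v)/\cosh(a/2)$ for $v\in[c,u]$. By (9) and the monotonicity of $\gamma$, each of these is at least $\gamma(\rho u)/\cosh(a/2)\ge0$. Differentiating, we get

$$u\,\Gamma'(u)=\Big(\alpha+\frac12\Big)\Big[\frac{\gamma(\rho u)}{\cosh(a/2)}-\Gamma(u)\Big]\le0$$

almost everywhere. So C1 holds, and Lemmas 2–4 finish the proof. □

We now return to the quadratic variation cap. Set $\Pi_a=0$ when $r=0$.

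**Corollary 9** *Let $r,d\ge0$ and $q>0$. The supremum of $P^A-P^E$ over all $N$ and all martingale models with $q(X)\le q$ lies in $[\Pi_q,\Pi_{\bar q}]$. Capital $\Pi_{\bar q}$ suffices for the seller on every path with $q(X)\le q$. When $r\ge d$ and $\lambda\ge0$, the same holds for $P^A-\lambda P^E$ and the bound of Theorem 5.*

*Proof* By Lemma 1, $\{a(X)\le q\}\subset\{q(X)\le q\}\subset\{a(X)\le\bar q\}$. □

The price bounds carry over to calls. Under the measure with density $X_N/S_0$, the process $KS_0/X_n$ is a martingale with returns $-h_n$, so $q(X)$ and $a(X)$ are unchanged. A call with data $(S_0,K,r,d)$ becomes a put with data $(K,S_0,d,r)$.

## 4 | NUMERICAL ILLUSTRATION

We use the parameters of Du et al. (2019, Section 4.1): $S_0=100$, $T=0.25$, $d=0.04$, and volatility $0.1$. We take $q=0.05$, so that $\bar q\approx0.0500026$.

Table 1 treats $r=0.06$. Our entries use $a=q$, and using $a=\bar q$ changes each by less than $2\times10^{-4}$. The two ends of the interval in Corollary 9 therefore agree for practical purposes. Bound (1) remains valid with dividends, since $\ell_t-\ell_T\le(1-e^{-rT})K$.

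**TABLE 1** Upper bounds when $r=0.06$ and $d=0.04$

| Strike $K$ | 90 | 95 | 100 | 105 | 110 |
|---|---|---|---|---|---|
| Premium, bound (1) | 1.340 | 1.414 | 1.489 | 1.563 | 1.638 |
| Premium, Corollary 6 | 0.071 | 0.215 | 0.475 | 0.568 | 0.643 |
| Price, Du et al. (2019, Theorem 4) | 1.08 | 1.82 | 3.60 | 6.97 | 11.29 |
| Price, Theorem 5 with $\lambda=0$ | 0.29 | 0.87 | 2.50 | 5.97 | 10.39 |

Suppose that the European put with $K=100$ trades at its Black–Scholes price of $1.733$. Corollary 7 then gives $c\approx103.46$ and lowers the bound on the American price from $2.50$ to $2.13$.

For $r=0.02$, Theorem 8 shows that the premium is below $1.3\times10^{-7}$ for every strike in $[90,110]$. Bound (1) is about $0.5$ there.

## 5 | CONCLUSIONS AND FUTURE WORK

Under a cap on the gain from rebalancing, the largest early exercise premium of a put has an explicit formula for all nonnegative interest rates and dividend yields. It is enforced by shorting a rebalanced portfolio and approached by models with a single jump.

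Three questions remain open. For the quadratic variation cap, we locate the supremum only within $[\Pi_q,\Pi_{\bar q}]$. For a fixed number of periods, our bounds are valid but need not be the smallest possible. Finally, we have found the whole curve of Corollary 7 only when $0<(r-d)T\le a$.

## APPENDIX

### Proof of Lemma 1

The function $\chi(v)=\ln\cosh(\sqrt v/2)$ vanishes at $0$. Its derivative $\tanh(\sqrt v/2)/(4\sqrt v)$ decreases from $1/8$. So $\chi$ is subadditive and $\chi(v)\le v/8$. Therefore

$$\chi(q^2)\le\sum_n\chi(h_n^2)=\ln\cosh\frac{a(X)}2\le\frac{q^2}8 .$$

□

### Proof of Lemma 2

Define $s_n\ge0$ by $\cosh(s_n/2)=\prod_{i\le n}\cosh(h_i/2)$. On an admissible path, $|h_n|\le s_n\le a$. For $u>0$, put

$$D_u(n)=\frac{X_n}{\sqrt u}+\sqrt u-2M_n=2\sqrt{X_n}\Big[\cosh\Big(\frac12\ln\frac{X_n}u\Big)-\cosh\frac{s_n}2\Big],$$

$$H_u(n)=\mathcal T_u(X_n)+\Gamma(u)D_u(n).$$

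For fixed $u$, $H_u$ is a fixed linear combination of $1$, $X$, and $M$. It is therefore the value of a self-financing portfolio.

As a function of $u$, $D_u(n)$ is nonpositive on $I_n=[X_ne^{-s_n},X_ne^{s_n}]$, zero at its ends, and positive elsewhere. Let $u_n$ be the point of $I_n$ nearest to $c$. Then $u_0=S_0$ and $H_{u_0}(0)=W(S_0)$.

During period $n$, hold the portfolio $H_{u_{n-1}}$ and keep any surplus in the bond. For fixed $N$, the stock holdings are bounded on admissible paths. It suffices to prove

$$H_{u_n}(n)\le H_{u_{n-1}}(n)\quad\text{for all }n\ge1,\qquad H_{u_N}(N)\ge f(X_N). \tag{A1}$$

Fix $n$ and drop it from $H$ and $D$. For almost every $u$,

$$\partial_u\mathcal T_u(X_n)=W''(u)(X_n-u)=-\Gamma(u)\,\partial_uD_u .$$

Riemann–Stieltjes integration by parts gives

$$H_w-H_u=\int_u^wD_v\,\mathrm d\Gamma(v). \tag{A2}$$

Write $u=u_{n-1}$, and note that $X_{n-1}\in I_n$ because $|h_n|\le s_n$. There are three cases.

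- If $u=c$, then either $u_n=c$, or $D\ge0$ between $c$ and $u_n$. Since $\Gamma$ does not increase as we move away from $c$, (A2) gives $H_{u_n}\le H_c$.
- If $u>c$, then $u=\min I_{n-1}\le X_{n-1}\le\max I_n$, so $u_n=\max\{c,\min I_n\}$. If $u_n>u$, then $D\ge0$ on $[u,u_n]$. If $u_n<u$, then $[u_n,u]\subset I_n$ and $D\le0$ there. On either interval $\Gamma$ is nonincreasing, so (A2) gives $H_{u_n}\le H_u$.
- If $u<c$, then $u=\max I_{n-1}\ge X_{n-1}\ge\min I_n$, so $u_n=\min\{c,\max I_n\}$. If $u_n<u$, then $D\ge0$ on $[u_n,u]$. If $u_n>u$, then $D\le0$ on $[u,u_n]$. Now $\Gamma$ is nondecreasing, and again $H_{u_n}\le H_u$.

For the second inequality in (A1), write $x=X_N$ and $u=u_N$. If $u=c$, then $c\in I_N$, so $x\in[c/\rho,\rho c]$. Since $s_N\le a$ and $\Gamma(c)\ge0$, we get $H_c(N)\ge p(x)\ge f(x)$.

If $u>c$, then $D_u(N)=0$ and $u\le x\le\rho u$. Put $v=\max\{c,x/\rho\}\le u$. Convexity of $W$ gives $H_u(N)=\mathcal T_u(x)\ge\mathcal T_v(x)$. If $v=x/\rho$, the last expression equals $f(x)$ by C2. Otherwise $v=c$ and $x\in[c,\rho c]$. The bracket in C3 is nonpositive there, so $\mathcal T_c(x)\ge p(x)\ge f(x)$.

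The case $u<c$ is symmetric, with $v=\min\{c,\rho x\}$. □

### Proof of Lemma 3

For a large integer $m$, put $\varepsilon=\ln(c/S_0)/m$ and $u_i=S_0e^{i\varepsilon}$. Define $a_m\in(0,a]$ by

$$\cosh(a_m/2)\cosh^m(\varepsilon/2)=\cosh(a/2).$$

Since $m\varepsilon^2\to0$, we have $a_m\to a$.

Consider the following tree with $N=m+1$ periods. From $u_i$ with $i<m$, the price either moves to $u_{i+1}$, or jumps to $u_i\,(J(u_i)/u_i)^{a_m/a}$ and stays there. From $u_m=c$, it jumps to $ce^{\pm a_m}$. If $S_0=c$, keep only this last step. The two successors of each branching node lie on opposite sides of it, so martingale probabilities exist. Every path has at most $m$ returns equal to $\varepsilon$ and one further return of size at most $a_m$. The model is therefore admissible.

Start with $W(S_0)$, and hold $W'(u_i)$ units of $X$ at $u_i$ until the jump occurs. On the path that jumps from $u_i$, the final wealth is

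$$W(S_0)+\sum_{j<i}W'(u_j)(u_{j+1}-u_j)+W'(u_i)(X_N-u_i)=\mathcal T_{u_i}(X_N)+o(1)=f(X_N)+o(1).$$

The first equality uses uniform continuity of $W'$ on $I$. The second uses the tangent conditions, $a_m\to a$, and uniform continuity of $f$ on compact sets. Both errors are uniform in $i$. Taking expectations gives $W(S_0)=\mathbb Ef(X_N)+o(1)$. □

### Proof of Lemma 4

(i) The seller runs the superhedge of $f(X_N)$ and keeps the European puts until $T$. Together they deliver at least $g(X_N)$. If the holder exercises at time $t$, the seller borrows $K$, pays it for the share, and keeps the share with dividends reinvested. The discounted net liability at $T$ is then $\ell_t(X_N)\le g(X_N)$. If the holder never exercises, the liability is $0\le g(X_N)$. So final wealth is nonnegative.

In an admissible model, trading gains have mean zero, so $\mathbb Ef(X_N)\le B$. Since $g$ is convex and dominates every $\ell_t^+$, optional sampling gives $P^A\le\mathbb Eg(X_N)$. Subtracting $\lambda P^E=\lambda\,\mathbb E\ell_T(X_N)^+$ proves the claim.

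(ii) Place the $N$ moves of the given model in the first $N$ of $N'$ periods, and keep $X$ constant afterwards. Admissibility and $P^E$ are unchanged. After period $N$, the holder knows the rest of the path and can choose the best remaining date. Hence

$$\mathbb Eg(X_N)\ge P^A\ge\mathbb E\max_{N\le n\le N'}\ell_{nT/N'}(X_N)^+ .$$

As $N'\to\infty$, the right side tends to $\mathbb Eg(X_N)$ by bounded convergence. □
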